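\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Information Density of Gaussian Random Vectors:\\ Linnik Series and Dimension-Free Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huffmann and Mittelbach expanded the probability density function (PDF) and the cumulative distribution function (CDF) of the information density of Gaussian vectors in Bessel and Struve functions. For uniform accuracy, the length of their CDF series must grow at least quadratically in the ratio $\kappa$ of the extreme canonical correlations. We give series in generalized Linnik laws that converge geometrically, with an error bound depending only on the number $r$ of canonical correlations. We then construct sums of
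\[
O\big(L\min\{r,\log(2\kappa),\sqrt L\}\big),\qquad L=\log(1/\eps),
\]
terms that approximate the CDF and the standardized PDF uniformly within $\eps$. The constant is absolute, and $r=\infty$ is allowed. This order is worst-case optimal among approximations whose Fourier transform is a rational function of $|t|$ times a variance-gamma and a Gaussian factor, with length measured by degree. If the rational function is even, as in the Bessel series, order $L^2$ can be necessary already for $r=2$. We also obtain relative error $\eps$ from $O(L^{3/2})$ terms within one standard deviation of the mean, and from $O(L\log L)$ quadrature nodes at any point farther out, again with absolute constants.
\end{abstract}

\section{Introduction and Main Results}

The information density $\mathrm{i}(\xi;\eta)$ of two random variables is the logarithm of the density of their joint law with respect to the product of the marginal laws, evaluated at $(\xi,\eta)$. Its mean is the mutual information $I=I(\xi;\eta)$. Coding bounds at finite blocklength depend on its whole distribution, and especially on its lower tail \cite{Han,PPV}.

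Suppose that $\xi$ and $\eta$ are jointly Gaussian vectors with positive canonical correlations $1>\varrho_1\ge\dots\ge\varrho_r$, where $r\ge1$. By a result of Pinsker \cite[Sec.~9.6]{Pinsker}, $\mathrm{i}(\xi;\eta)-I$ is distributed as $\frac12\sum_i\varrho_i(Z_i^2-\tilde Z_i^2)$ with independent standard normal $Z_i,\tilde Z_i$. Its characteristic function and variance are therefore
\begin{equation}\label{eq:cf}
\varphi(t)=\prod_{i=1}^r(1+\varrho_i^2t^2)^{-1/2},\qquad \sigma^2=\sum_{i=1}^r\varrho_i^2 .
\end{equation}
We write $f$ and $F$ for the PDF and CDF of $\mathrm{i}(\xi;\eta)$ and put $\kappa=\varrho_1/\varrho_r$. Only \eqref{eq:cf} is used below. We may thus also admit $r=\infty$, with $\sigma<\infty$ and $\kappa=\infty$, which is the law arising for Gaussian processes with finite mutual information \cite[Ch.~9]{Pinsker}. Throughout, $L=\log(1/\eps)$, $\jmath$ is the imaginary unit, and $c,C$ are positive absolute constants that may change from line to line.

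Huffmann and Mittelbach \cite[Theorems~1 and~2]{HM} obtained series for $f$ and $F$ by expanding $\varphi$ in the functions $(1+\varrho_r^2t^2)^{-r/2-k}$. The weakest correlation sets the scale of this expansion. As a result, their CDF series needs at least $\kappa^2/8$ terms to reach uniform error $1/4$ (Section~\ref{sec:ex}), and it is not defined for $r=\infty$. We remove both limitations by expanding in powers of $(1+a|t|)^{-1}$ at several scales $a$.

\subsection{Main theorems}

Let $g$ be a continuous real function on $[0,\infty)$ that is eventually monotone and $O(1/t)$. Put
\[
f_g(x)=\frac1\pi\int_0^\infty g(t)\cos\big(t(x-I)\big)\dd t,\qquad
F_g(x)=\frac12+\frac1\pi\int_0^\infty g(t)\frac{\sin\big(t(x-I)\big)}{t}\dd t .
\]
The first integral is improper, and densities are always evaluated at $x\ne I$. Fourier inversion gives $f=f_\varphi$ and $F=F_\varphi$. We measure errors by the scale-invariant quantities
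\[
\Delta_f(g)=\sigma\sup_{x\ne I}|f(x)-f_g(x)|,\qquad \Delta_F(g)=\sup_x|F(x)-F_g(x)| .
\]
For integers $\ell\ge1$ define
\[
U_\ell(y)=\frac1\pi\int_0^\infty\frac{\cos ty}{(1+t)^\ell}\dd t,\qquad
D_\ell(y)=\frac1\pi\int_0^\infty\frac{\sin ty}{t(1+t)^\ell}\dd t .
\]
Then $U_\ell$ and $\frac12+D_\ell$ are the PDF and CDF of the generalized Linnik law with characteristic function $(1+|t|)^{-\ell}$; see Lim and Teo \cite{LT}. They follow from the sine and cosine integrals by first-order recurrences (Section~\ref{sec:rec}). We call
\[
g(t)=\sum_{a}\sum_{\ell=1}^{N_a}\gamma_{a,\ell}(1+at)^{-\ell},
\]
with finitely many scales $a>0$ and real coefficients, a \emph{Linnik sum of length} $\sum_aN_a$. For such $g$,
\begin{equation}\label{eq:linnik}
f_g(x)=\sum_{a,\ell}\frac{\gamma_{a,\ell}}a\,U_\ell\Big(\frac{x-I}a\Big),\qquad
F_g(x)=\frac12+\sum_{a,\ell}\gamma_{a,\ell}\,D_\ell\Big(\frac{x-I}a\Big).
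\end{equation}

Let $a_i$ be the smallest of the numbers $2^{-j/2}\varrho_1$, $j=0,1,\dots$, that is at least $\varrho_i$. Thus $a_1=\varrho_1$ and $\varrho_i\le a_i<\sqrt2\varrho_i$. For finite $r$, let $\mathcal A$ be the set of distinct $a_i$, and let $r_a$ be the number of indices with $a_i=a$. The number of scales is $d=|\mathcal A|\le\min\{r,1+2\log_2\kappa\}$. Define rational functions $u_i$ and $\delta_k$ by
\begin{equation}\label{eq:delta}
u_i(t)=1-\frac{1+\varrho_i^2t^2}{(1+a_it)^2},\qquad
\sum_{k=0}^\infty\delta_k(t)z^k=\prod_{i=1}^r\big(1-zu_i(t)\big)^{-1/2}.
\end{equation}
Since $\delta_k$ is a polynomial of degree $k$ in $u_1,\dots,u_r$, there is a partial fraction decomposition
\begin{equation}\label{eq:pf}
\delta_k(t)\prod_{i=1}^r(1+a_it)^{-1}=\sum_{a\in\mathcal A}\sum_{\ell=1}^{r_a+2k}\gamma_{k,a,\ell}(1+at)^{-\ell}.
\end{equation}

\begin{theorem}[Series for the PDF and CDF]\label{th:series}
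For finite $r$ we have
\begin{align*}
f(x)&=\sum_{k=0}^\infty\Bigg[\sum_{a\in\mathcal A}\sum_{\ell=1}^{r_a+2k}\frac{\gamma_{k,a,\ell}}a\,U_\ell\Big(\frac{x-I}a\Big)\Bigg],&&x\ne I,\\
F(x)&=\frac12+\sum_{k=0}^\infty\Bigg[\sum_{a\in\mathcal A}\sum_{\ell=1}^{r_a+2k}\gamma_{k,a,\ell}\,D_\ell\Big(\frac{x-I}a\Big)\Bigg],&&x\in\mathbb R .
\end{align*}
The partial sums over $k\le n$ have the form \eqref{eq:linnik} with a Linnik sum $g$ of length at most $r+2dn$, and
\begin{equation}\label{eq:err}
\max\{\Delta_f(g),\Delta_F(g)\}\le\frac{6r\,3^{r/2}}{n+1}\Big(\frac34\Big)^n .
\end{equation}
\end{theorem}

Expanding each factor binomially and grouping by total degree is the method of Mathai \cite{Mathai} and Moschopoulos \cite{Mosch}, also used in \cite{HM}; compare Ruben \cite{Ruben}. What changes here is the expansion variable $u_i$, which stays in $[0,2/3]$ for all $t\ge0$ and all correlations. The next theorem makes the length bounded in $r$ as well.

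\begin{theorem}[Dimension-free finite sums]\label{th:free}
Let $1\le r\le\infty$ and $0<\eps\le e^{-1}$. There is an explicit Linnik sum $g$ with $\Delta_f(g)\le\eps$ and $\Delta_F(g)\le\eps$ whose length is at most
\[
C\,L\min\{r,\ \log(2\kappa),\ \sqrt L\}.
\]
\end{theorem}

To compare with other expansions, let $\mathcal G_N$ be the class of functions
\[
g(t)=R(t)\,(1+a^2t^2)^{-\beta}e^{-bt^2},\qquad t\ge0,
\]
that are $O(1/t)$. Here $a,b,\beta\ge0$, and $R\not\equiv0$ is a real rational function of degree at most $N$ with no pole in $[0,\infty)$. All parameters may depend on $\eps$ and on the correlations.

The class contains the nonzero Linnik sums of length $N$. Its members with \emph{even} $R$ include the transforms of the truncated series of \cite{HM} (with $N=2n$ for truncation at total degree $n$), of truncated Edgeworth series, and of linear combinations of centered Laplace densities. For $r=2$ they include the transforms of all finite combinations of the Bessel terms of \cite{HM}, with arbitrary coefficients and arbitrary scales.

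\begin{theorem}[Lower bounds]\label{th:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, and let $g\in\mathcal G_N$ satisfy $\Delta_f(g)\le\eps$ or $\Delta_F(g)\le\eps$.
\begin{enumerate}
\item[(i)] If $\varrho_i=2^{-i}$ for $i\le r$ and $2\le r\le\sqrt L/3$, then $N\ge c\,rL$.
\item[(ii)] If $r=2$, $\varrho_1=1/2$, $2\le\kappa\le\eps^{-1/20}$, and $R$ is even, then $N\ge c\,L\log\kappa$.
\end{enumerate}
\end{theorem}

Given $r_0,\kappa_0\in[2,\infty]$, apply (i) with $r=\lfloor\min\{r_0,1+\log_2\kappa_0,\sqrt L/3\}\rfloor$. Together with Theorem~\ref{th:free}, this determines the least sufficient $N$ for $\eps\le\eps_0$. In the worst case over $r\le r_0$ and $\kappa\le\kappa_0$, it has the exact order
\[
L\min\{r_0,\ \log(2\kappa_0),\ \sqrt L\}.
\]
Without restrictions on the correlations, the order is $\log^{3/2}(1/\eps)$.

Part (ii) with $\kappa=\eps^{-1/20}$ gives $N\ge cL^2$. New scales or coefficients in the Bessel series therefore cannot attain the bound of Theorem~\ref{th:free}. This obstruction is of the kind found by Newman \cite{Newman} for $|t|$. Our proof uses the length--area method \cite{Ahlfors}, in the spirit of Gonchar's condenser bound for rational functions \cite{Gonchar}. Geometrically spaced poles are a standard device of rational approximation \cite{TNW}.

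Small tail probabilities call for relative accuracy, which is the subject of Theorem~\ref{th:rel} below. For $|x-I|\le\sigma$, Theorem~\ref{th:free} provides it. For $|x-I|\ge\sigma$ we prove that $O(L\log L)$ nodes of a contour quadrature suffice, uniformly in $x$ and in the correlations. The quadrature is the sinh-acceleration of Boyarchenko and Levendorski\u{\i} \cite{BL}, placed near the saddle point as in Rice \cite{Rice}. The order $L\log L$ for a fixed law and a fixed point is in \cite{BL}; our contribution there is the uniform relative bound.

The Gaussian information density is also studied by Marrelec and Giron \cite{MG} and Czy\.z et al.\ \cite{Czyz}. Methods for general Gaussian quadratic forms are surveyed by Ahmed et al.\ \cite{Ahmed}. Recent ones include those of Kume et al.\ \cite{Kume}, Das \cite{Das}, and Royen \cite{Royen}. Abraham \cite{Abraham} inverts characteristic functions of gamma sums on geometric panels, without a proven bound on the number of nodes. We know of no earlier counterpart to the matching bounds of Theorems~\ref{th:free} and~\ref{th:lower}.

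\subsection{Special cases}

(i) \emph{Two canonical correlations.} For $r=2$, the bound \eqref{eq:err} equals $36(3/4)^n/(n+1)$ and the length is at most $4n+2$, whatever the value of $\kappa$.

(ii) \emph{Polynomial decay.} Let $r=\infty$ and $\varrho_i\ge b_0i^{-\alpha}$ for some $b_0,\alpha>0$. The proof of Theorem~\ref{th:free} uses the scales of the first $O(L)$ correlations and one more scale, each with $O(L)$ terms. Here these are $O(\log L)$ scales, so the length is $O(L\log L)$, with a constant depending on $b_0$ and $\alpha$.

(iii) \emph{Equal canonical correlations.} Here $d=1$, but the one-term formula of \cite[Corollary~1]{HM} remains preferable.

\medskip
Section~\ref{sec:pre} collects the basic estimates, and Section~\ref{sec:proofs} proves Theorems~\ref{th:series}--\ref{th:lower}. Section~\ref{sec:approx} treats relative errors and recurrences. Section~\ref{sec:ex} compares term counts, and Section~\ref{sec:sum} concludes.

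\section{Preliminaries}\label{sec:pre}

\subsection{A norm controlling both errors}

For a function $v$ on $(0,\infty)$ put
\[
\|v\|=\frac1\pi\int_0^\infty|v(t)|\max\{1,\sigma t\}\,\frac{\dd t}t .
\]
The definitions of $f_g$ and $F_g$ give
\begin{equation}\label{eq:norm}
\max\{\Delta_f(g),\Delta_F(g)\}\le\|\varphi-g\| .
\end{equation}

\subsection{Expansion of the characteristic function}

For finite $p$ with $1\le p\le r$, write $\varphi=\varphi_{\le p}\varphi_{>p}$, where $\varphi_{\le p}$ consists of the first $p$ factors in \eqref{eq:cf}. Define $\delta_k^{(p)}$ as in \eqref{eq:delta}, using only $u_1,\dots,u_p$, and put
\[
g_{p,n}(t)=\prod_{i=1}^p(1+a_it)^{-1}\sum_{k=0}^n\delta_k^{(p)}(t).
\]

\begin{lemma}[Truncation error]\label{le:trunc}
For $t\ge0$ we have $0\le g_{p,n}\le\varphi_{\le p}$. Moreover,
\[
\|\varphi-g_{p,n}\varphi_{>p}\|\le\frac{6p\,3^{p/2}}{n+1}\Big(\frac34\Big)^n .
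\]
\end{lemma}

\begin{proof}
The bounds on $a_i$ and the Cauchy--Schwarz inequality give
\[
1+\varrho_i^2t^2\le(1+a_it)^2\le(1+a_i^2/\varrho_i^2)(1+\varrho_i^2t^2)\le3(1+\varrho_i^2t^2).
\]
Hence $0\le u_i\le2/3$. For fixed $t$, the power series
\[
G(z)=\prod_{i\le p}\Big(\frac{1-u_i}{1-zu_i}\Big)^{1/2}=\sum_k\pi_kz^k
\]
converges for $|z|<3/2$, and its coefficients are nonnegative with sum one. Since $(1+\varrho_i^2t^2)^{-1/2}=(1+a_it)^{-1}(1-u_i)^{-1/2}$, we have $g_{p,n}/\varphi_{\le p}=\sum_{k\le n}\pi_k$. This proves the first claim.

At $z=4/3$ we have $(1-u_i)/(1-zu_i)\le3$ and $1/(1-zu_i)\le9$. Therefore
\begin{equation}\label{eq:reltrunc}
1-\frac{g_{p,n}}{\varphi_{\le p}}\le\frac{(3/4)^n}{n+1}\,G'(4/3)\le\frac{(3/4)^n}{n+1}\cdot\frac92\,3^{p/2}\sum_{i\le p}u_i .
\end{equation}
After multiplying \eqref{eq:reltrunc} by $\varphi$, it suffices to show $\|u_i\varphi\|\le5/4$ for each $i$.

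For $i=1$ we have $u_1=2\varrho_1t/(1+\varrho_1t)^2$ and $\varphi\le(1+\sigma^2t^2)^{-1/2}$, so $\|u_1\varphi\|\le2/\pi$. For $i\ge2$ we have $\sum_{j\ne i}\varrho_j^2\ge\sigma^2/2$, and hence
\[
\varphi(t)\max\{1,\sigma t\}\le\sqrt2\,(1+\varrho_i^2t^2)^{-1/2}.
\]
Also $u_i\le1-(1+a_it)^{-2}\le\min\{1,2\sqrt2\varrho_it\}$. Thus
\[
\|u_i\varphi\|\le\frac{\sqrt2}\pi\int_0^\infty\frac{\min\{1,2\sqrt2y\}}{y\sqrt{1+y^2}}\dd y
\le\frac{\sqrt2}\pi\big(1+\log(3+2\sqrt2)\big)<\frac54 .\qedhere
\]
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:series}}

By \eqref{eq:pf}, $g=g_{r,n}$ is a Linnik sum of length at most $\sum_a(r_a+2n)=r+2dn$, and $f_g$, $F_g$ are the stated partial sums. Lemma~\ref{le:trunc} with $p=r$ and \eqref{eq:norm} give \eqref{eq:err}. Letting $n\to\infty$ gives both series. \qed

\subsection{Proof of Theorem \ref{th:free}}

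The case $r=1$ follows from Theorem~\ref{th:series}, so let $r\ge2$. Put $\Lambda=L+2$ and
\[
\psi(t)=\frac12\sum_{i\ge2}\log(1+\varrho_i^2t^2),
\]
and define $T>0$ by $\psi(T)=\Lambda$.

\emph{Step 1: Frequencies above $T$ are negligible.}
We have $t\psi'(t)=\sum_{i\ge2}\varrho_i^2t^2/(1+\varrho_i^2t^2)$. Since $\varrho_i\le\varrho_1$,
\[
\varphi(t)\max\{1,\sigma t\}\le e^{-\psi(t)}\Big(\frac{1+\sigma^2t^2}{1+\varrho_1^2t^2}\Big)^{1/2}\le e^{-\psi(t)}\sqrt{1+t\psi'(t)} .
\]
The inequality $\sum q_i\ge1-\prod(1-q_i)$ for $q_i\in[0,1]$ gives $t\psi'\ge1-e^{-2\psi}\ge1/2$ for $t\ge T$. There $\sqrt{1+t\psi'}\le3t\psi'$, so
\begin{equation}\label{eq:high}
\|\varphi\mathbf 1_{t>T}\|\le\frac3\pi\int_T^\infty\psi'e^{-\psi}\dd t\le e^{-\Lambda}.
\end{equation}

\emph{Step 2: The large correlations occupy few scales.}
Let $p$ be the largest index with $\varrho_p>1/(8T)$, and let $p=1$ if there is none. For $i>p$ put $\omega_i=64\varrho_i^2T^2\le1$, and let $V=\sum_{i>p}\omega_i$. From $\psi(T)=\Lambda$ and $\log(1+y)\ge y/(1+y)$ we get
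\begin{equation}\label{eq:pV}
p\le1+130\Lambda,\qquad V\le130\Lambda .
\end{equation}
Let $d_p$ be the number of distinct values among $a_1,\dots,a_p$. For $j<d_p$, the $j$-th smallest value exceeds $2^{(j-1)/2}/(8T)$. It therefore belongs to an index $i\ge2$ with $\varrho_iT>2^{(j-8)/2}$. This index contributes at least $\log(\varrho_iT)$ to $\psi(T)$, so
\[
\Lambda\ge\frac{\log2}2\sum_{9\le j<d_p}(j-8).
\]
Consequently,
\begin{equation}\label{eq:dp}
d_p\le\min\{r,\ 1+2\log_2\kappa,\ 9+3\sqrt\Lambda\}.
\end{equation}

\emph{Step 3: The small correlations need one more scale.}
Write $\prod_{i>p}(1+\omega_iz)^{-1/2}=\sum_ke_kz^k$. At $z=(t/8T)^2$ the product equals $\varphi_{>p}(t)$. Since $1-\omega/2\ge2^{-\omega}$ on $[0,1]$,
\[
\sum_k|e_k|2^{-k}=\prod_{i>p}(1-\omega_i/2)^{-1/2}\le A:=2^{65\Lambda}.
\]
Put $P_n(t)=\sum_{k\le n}e_k(t/8T)^{2k}$ and $v=t/(4T)$. Then $2z=v^2/2$, and $\varphi_{>p}\le1$. It follows that
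\begin{equation}\label{eq:taylor}
|P_n-\varphi_{>p}|\le A2^{-n}v^2\quad(v\le1),\qquad |P_n-\varphi_{>p}|\le2Av^{2n}\quad(v\ge1).
\end{equation}

We damp the growth of $P_n$ with a binomial cutoff. With $m=6n+6$ and $y=t/(2T)=2v$, let
\[
\chi(t)=(1+y)^{-2m}\sum_{k=0}^m\binom{2m}ky^k\in[0,1].
\]
The quantity $\big(4y/(1+y)^2\big)^m$ bounds $1-\chi$ for $y\le1$ and bounds $\chi$ for $y\ge1$. For $y\le1/2$ we have $4y/(1+y)^2\le\min\{4y,8/9\}$. For $y\ge2$ we have $4y/(1+y)^2\le\frac89(2/y)^{1/3}$, because $y^{4/3}/(1+y)^2$ decreases there. As $(8/9)^6<1/2$, we obtain
\[
1-\chi\le8\cdot2^{-n}v\quad(t\le T),\qquad \chi\le2^{-n-1}v^{-2n-2}\quad(v\ge1).
\]
Together with \eqref{eq:taylor}, this gives
\begin{equation}\label{eq:small}
\begin{aligned}
|\chi P_n-\varphi_{>p}|&\le\chi|P_n-\varphi_{>p}|+(1-\chi)\varphi_{>p}\\
&\le9A2^{-n}\min\{v,v^{-2}\}+\varphi_{>p}\mathbf 1_{t>T}.
\end{aligned}
\end{equation}

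\emph{Step 4: The approximation.}
Take
\[
g=g_{p,n}\,\chi\,P_n,\qquad n=\lceil300\Lambda\rceil .
\]
This rational function vanishes at infinity, and its poles lie among $-1/a_1,\dots,-1/a_p$ and $-2T$. It is thus a Linnik sum of length at most $p+2d_pn+2m\le CLd_p$. By \eqref{eq:dp}, this is the asserted length.

Since $\sigma t\le(\sum_{i\le p}\varrho_i^2)^{1/2}t+\sqrt V\,v/2$, we have $\varphi_{\le p}\max\{1,\sigma t\}\le1+\sqrt V\,v/2$. Hence $\|\varphi_{\le p}\min\{v,v^{-2}\}\|\le1+\sqrt V$. The first claim of Lemma~\ref{le:trunc} gives
\[
|g-\varphi|\le\varphi_{\le p}|\chi P_n-\varphi_{>p}|+|g_{p,n}\varphi_{>p}-\varphi| .
\]
Its second claim, \eqref{eq:high}, and \eqref{eq:small} now yield
\[
\|g-\varphi\|\le9(1+\sqrt V)2^{65\Lambda-n}+e^{-\Lambda}+6p\,3^{p/2}(3/4)^n .
\]
By \eqref{eq:pV} and $\Lambda\ge3$, each term is at most $e^{-\Lambda}$. The sum is less than $\eps$, and \eqref{eq:norm} applies. \qed

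\subsection{Proof of Theorem \ref{th:lower}}

We take $\eps_0$ small enough for the inequalities below. We may assume $N\le L^2$, since otherwise both claims hold with $c=1$. Put $q=g/\varphi$. Its logarithmic derivative is the rational function
\begin{equation}\label{eq:Q}
Q(z)=\frac{R'(z)}{R(z)}-\frac{2\beta a^2z}{1+a^2z^2}-2bz+\sum_{i=1}^r\frac{\varrho_i^2z}{1+\varrho_i^2z^2},
\end{equation}
of degree $M\le2N+2r+3$. The first term has integer residues. If $a>0$, the second has residue $-\beta$ at $\pm\jmath/a$. The sum has residue $1/2$ at each point $\pm\jmath/\varrho_i$. As there are at least two distinct correlations, $Q$ is not constant. We show that $Q$ is small on most of a real interval, whereas its residues prevent it from being small on certain circles through that interval.

Let $B=2^{r+1}$ in case (i) and $B=2\kappa^{3/2}$ in case (ii). Then $\varphi(B)\ge2^{-r(r+1)}$ and $\varphi(B)\ge1/(2\kappa^2)$, respectively. In both cases
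\begin{equation}\label{eq:B}
\sigma\ge\tfrac12,\qquad B\le\eps^{-1/8},\qquad \varphi\ge\eps^{1/8}\ \text{ on }[1,B].
\end{equation}

\emph{Step 1: $Q$ is small on most of $[1,B]$.}
Let $h$ be the symmetric tent function of height one whose base is an interval $J\subset[1,B]$, and let $\hat h(y)=\int h(t)e^{\jmath ty}\dd t$. Then $|\hat h|$ is a Fej\'er kernel with integral $2\pi$, and
\begin{align*}
\int(\varphi-g)h\dd t&=\int_{\mathbb R}(f-f_g)(I+y)\Re\hat h(y)\dd y,\\
\int(\varphi-g)h\,\frac{\dd t}t&=\int_{\mathbb R}(F-F_g)(I+y)\Im\hat h(y)\dd y .
\end{align*}
The first identity is Parseval's, since $\varphi-g\in L^2(0,\infty)$. The second follows from Fubini's theorem and Fourier inversion, since $\hat h(y)=O(y^{-2})$ and $\int_0^\infty|\varphi-g|\,|\sin ty|\dd t/t=O(\log(2+|y|))$. By hypothesis, one of the two left-hand sides has modulus at most $4\pi\eps$.

Suppose $|q-1|>\sqrt\eps$ throughout $J$. Then $\varphi-g$ has constant sign on $J$, and by \eqref{eq:B} both left-hand sides have modulus at least $\eps^{3/4}|J|/2$. Hence $|J|\le8\pi\eps^{1/4}$.

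The derivative $q'$ has the sign of the rational function $QR$. So $[1,B]$ splits into at most $M+N+1\le CL^2$ intervals on which $q$ is monotone. In each of them, the set $\{|q-1|>\sqrt\eps\}$ consists of at most two intervals $J$ as above. On the remaining part, $\int|Q|\le2\int|q'|\le4\sqrt\eps$, so there $|Q|>\eps^{1/4}$ only on a set of measure at most $4\eps^{1/4}$. Therefore
\begin{equation}\label{eq:exc}
\mathcal E=\{t\in[1,B]:|Q(t)|>\eps^{1/4}\}\quad\text{satisfies}\quad|\mathcal E|\le CL^2\eps^{1/4}\le\tfrac18 .
\end{equation}

\emph{Step 2: Length and area.}
Let $\Omega=\{z\in\mathbb C:\eps^{1/4}<|Q(z)|<\eps^{1/6}\}$. Since $Q$ takes almost every value exactly $M$ times, a change of variables gives
\begin{equation}\label{eq:area}
\iint_\Omega|Q'/Q|^2=2\pi M\,\frac L{12}.
\end{equation}
Call a circle $\Gamma$ of radius $\tau\le B$ \emph{good} if it meets $[1,B]\setminus\mathcal E$, avoids the poles of $Q$, and encloses residues whose sum has modulus at least $1/2$. On a good circle, $\min|Q|\le\eps^{1/4}$, while the residue theorem gives $\max|Q|\ge1/(2B)\ge\eps^{1/6}$. Hence
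\[
\Big(\frac L{12}\Big)^2\le\Big(\int_{\Gamma\cap\Omega}|Q'/Q|\,|\mathrm dz|\Big)^2\le2\pi\tau\int_{\Gamma\cap\Omega}|Q'/Q|^2\,|\mathrm dz| .
\]
If $\mathcal U$ is a union of concentric good circles with radii in a measurable set $S$, integration over the radius yields
\begin{equation}\label{eq:length}
\iint_{\mathcal U\cap\Omega}|Q'/Q|^2\ge\frac{L^2}{288\pi}\int_S\frac{\dd\tau}\tau .
\end{equation}

\emph{Step 3: Case (i).}
For each $i\le r$, consider the circles with center $(1+\jmath)2^i$ and radius $\tau=2^i\sqrt{1+v^2}$, where $1/8\le v\le1/4$. Such a circle passes through $2^i(1+v)\in[1,B]$. Its disc meets the imaginary axis in the segment with endpoints $\jmath2^i(1\pm v)$.

The intervals $2^i[3/4,5/4]$ are disjoint. Thus, for all but at most one $i$, none of these discs contains a pole of the second term of \eqref{eq:Q}. For such $i$, the enclosed residues sum to an element of $\frac12+\mathbb Z$. By \eqref{eq:exc}, the values $v$ that give good circles have measure at least $1/16$. Since $\mathrm d\tau/\tau\ge\mathrm dv/9$, we get $\int_S\mathrm d\tau/\tau\ge1/144$.

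The circles with index $i$ lie in $\{0.38\cdot2^i\le|z|\le2.45\cdot2^i\}$, and no point belongs to more than three of these annuli. Summing \eqref{eq:length} over $i$ and using \eqref{eq:area} gives $M\ge c(r-1)L$. Since $M\le2N+2r+3$ and $L$ is large, $N\ge crL$.

\emph{Step 4: Case (ii).}
Use the circles $|z|=\tau$. As $R$ is even, the enclosed residues of $R'/R$ sum to an even integer. Modulo $2$, the enclosed residues of $Q$ therefore sum to
\[
1-2\beta\,\mathbf 1_{a\tau>1}\quad(2<\tau<2\kappa),\qquad 2-2\beta\,\mathbf 1_{a\tau>1}\quad(\tau>2\kappa).
\]
If $2a\sqrt\kappa\le1$, the sum is odd for $\tau\in(2,2\sqrt\kappa)$. Otherwise, note that one of $1-2\beta$ and $2-2\beta$ has distance at least $1/2$ from $2\mathbb Z$. Use the interval $(2\sqrt\kappa,2\kappa)$ or $(2\kappa,2\kappa^{3/2})$ accordingly. In each case, \eqref{eq:exc} shows that the good radii satisfy
\[
\int_S\frac{\dd\tau}\tau\ge\frac12\log\kappa-\frac1{16}\ge\frac14\log\kappa .
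\]
Now \eqref{eq:area} and \eqref{eq:length} give $2N+7\ge M\ge cL\log\kappa$, which proves (ii). \qed

\section{Approximations and Recurrence Formulas}\label{sec:approx}

\subsection{Finite sums with uniform relative error}

The cumulant generating function $K(z)=-\frac12\sum_i\log(1-\varrho_i^2z^2)$ is analytic off the real half-lines $|z|\ge1/\varrho_1$. For $y=|x-I|\ge\sigma$, let $z_*\in(0,1/\varrho_1)$ solve $K'(z_*)=y$, and put $s=K''(z_*)^{1/2}$. Define the contour
\[
z(\zeta)=z_*+\frac{\jmath}{4s}\sinh\Big(\zeta-\frac{\jmath\pi}8\Big).
\]
For $n\ge2$, $h=(\log n)/n$, and $\nu\in\{0,1\}$, let
\[
S_{\nu,n}=\frac h{2\pi\jmath}\sum_{k=-n}^n\frac{e^{K(z(kh))-yz(kh)}}{z(kh)^\nu}\,z'(kh).
\]

\begin{theorem}[Relative error]\label{th:rel}
Let $1\le r\le\infty$.
\begin{enumerate}
\item[(i)] If $0<|x-I|\le\sigma$, the sums of Theorem~\ref{th:free} approximate $f(x)$, $F(x)$, and $1-F(x)$ with relative error at most $C\eps$.
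\item[(ii)] If $|x-I|\ge\sigma$, then $S_{0,n}$ approximates $f(x)$ and $S_{1,n}$ approximates $\min\{F(x),1-F(x)\}$, both with relative error at most $Ce^{-n/\log n}$.
\end{enumerate}
\end{theorem}

Part (ii) needs two lemmas, in which $y\ge\sigma$ is assumed. Since $K'(1/(2\sigma))\le2\sigma/3$ and $K''(z_*)\ge\sigma^2$, we have
\begin{equation}\label{eq:zs}
z_*s\ge z_*\sigma\ge\tfrac12 .
\end{equation}
Put $\lambda_i=\varrho_i/(1-z_*\varrho_i)$, $\mu_i=\varrho_i/(1+z_*\varrho_i)$, and $H(w)=K(z_*+w)-K(z_*)-yw$. Then $2s^2=\sum_i(\lambda_i^2+\mu_i^2)$, so $s^2\le\sum_i\lambda_i^2\le2s^2$. Differentiation gives
\begin{equation}\label{eq:H}
wH'(w)=\frac12\sum_i\Big[\frac{\lambda_i^2w^2}{1-\lambda_iw}+\frac{\mu_i^2w^2}{1+\mu_iw}\Big].
\end{equation}

\begin{lemma}[Decay along rays]\label{le:ray}
Let $\pi/4<|\theta|<\pi/2$ and $b_\theta=\min\{|\cos2\theta|,\cos\theta\}$. For all $\tau\ge0$,
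\[
\Re H(\tau e^{\jmath\theta})\le-\frac{b_\theta}6\Big(s\tau-\frac13\Big).
\]
\end{lemma}

\begin{proof}
Let $w=\tau e^{\jmath\theta}$, $A=\lambda_i\tau$, and $B=\mu_i\tau\le A$. We have $\cos2\theta<0<\cos\theta$. The real part of the $i$-th bracket in \eqref{eq:H} is therefore
\begin{align*}
\frac{A^2(\cos2\theta-A\cos\theta)}{|1-Ae^{\jmath\theta}|^2}+\frac{B^2(\cos2\theta+B\cos\theta)}{|1+Be^{\jmath\theta}|^2}
&\le\frac{A^2(\cos2\theta-A\cos\theta)}{1+A^2}+\frac{B^3\cos\theta}{1+B^2}\\
&\le-b_\theta\frac{A^2}{1+A^2}(1+A-B).
\end{align*}
In particular, $\Re H$ decreases along the ray from $H(0)=0$.

We have $\mu_i=\lambda_i/(1+2z_*\lambda_i)$. By \eqref{eq:zs} and $\lambda_i\le\sqrt2s$,
\[
A-B=A\,\frac{2z_*\lambda_i}{1+2z_*\lambda_i}\ge A\,\frac{\lambda_i}{s+\lambda_i}\ge\frac{A^2}{3s\tau}.
\]
For $s\tau\ge1/3$ this gives $1+A-B\ge(1+A^2)/(3s\tau)$. Summing over $i$ yields
\[
\tau\,\partial_\tau\Re H\le-\frac{b_\theta}{6s\tau}\sum_i\lambda_i^2\tau^2\le-\frac{b_\theta}6\,s\tau .
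\]
Integration in $\tau$ proves the claim.
\end{proof}

\begin{lemma}[Lower bound for the tilted density]\label{le:tilt}
The function $\tilde f(v)=f(I+y+v)e^{z_*(y+v)-K(z_*)}$ satisfies $\tilde f(v)\ge2^{-16}/s$ for $0\le v\le s/16$.
\end{lemma}

\begin{proof}
The density $\tilde f$ has moment generating function $e^H$. It is thus the density of
\[
Y=\frac12\sum_i\big[\lambda_i(Z_i^2-1)-\mu_i(\tilde Z_i^2-1)\big].
\]
We have $\E Y=0$, $\E Y^2=s^2$, and $\E Y^4=3s^4+3\sum_i(\lambda_i^4+\mu_i^4)\le15s^4$. H\"older's inequality gives $\E|Y|\ge s/\sqrt{15}>s/4$. Hence the positive and the negative part of $Y-v$ both have mean at least $s/16$.

Gamma laws are self-decomposable, and this property is preserved by affine maps, convolutions, and weak limits. Every self-decomposable law on $\mathbb R$ is unimodal, by Yamazato's theorem \cite{Yamazato}. So $\tilde f\le\tilde f(v)$ on one of the two half-lines ending at $v$. Splitting that half-line at distance $64s$ from $v$, we get
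\[
\frac s{16}\le\tilde f(v)\frac{(64s)^2}2+\frac{\E(Y-v)^2}{64s}\le2^{11}s^2\tilde f(v)+\frac s{32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rel}]
(i) By \eqref{eq:cf}, the centered information density is a mixture of centered normal laws with random variance $W=\sum_i\varrho_i^2Z_i^2$. In particular, $f$ is smooth away from $I$. We have $\E W=\sigma^2$ and $\E W^2\le3\sigma^4$. The Paley--Zygmund and Markov inequalities give
\[
\mathrm P(\sigma^2/2\le W\le24\sigma^2)\ge\tfrac1{12}-\tfrac1{24}.
\]
Thus $\sigma f(x)$, $F(x)$, and $1-F(x)$ are at least $c$ for $|x-I|\le\sigma$, and Theorem~\ref{th:free} gives (i).

(ii) By symmetry let $x=I+y$. Laplace inversion expresses $S_0=f(x)$ and $S_1=1-F(x)$ as the principal values
\[
S_\nu=\frac1{2\pi\jmath}\int_{\Re z=z_*}e^{K(z)-yz}z^{-\nu}\dd z .
\]
We move the line to the hyperbola $z(\mathbb R)$. No singularity lies in between, because $1/\varrho_1-z_*=1/\lambda_1\ge1/(\sqrt2s)$. Far out in the region between the contours, $\Re z^2\le0$, so $|e^{K(z)}|\le1/(\varrho_1|z|)$. As $y>0$, the integrals over horizontal connecting segments tend to zero.

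With $w(\zeta)=z(\zeta)-z_*$ we obtain
\[
z_*^\nu e^{yz_*-K(z_*)}S_\nu=\int_{\mathbb R}\Phi_\nu(\zeta)\dd\zeta,\qquad
\Phi_\nu=\frac{e^{H(w)}w'}{2\pi\jmath}\Big(\frac{z_*}{z_*+w}\Big)^\nu .
\]
The left-hand side equals $\tilde f(0)$ for $\nu=0$ and $\int_0^\infty z_*e^{-z_*v}\tilde f(v)\dd v$ for $\nu=1$. By Lemma~\ref{le:tilt} and \eqref{eq:zs}, both are at least $c/s$.

Let $|\Im\zeta|\le\pi/16$, $v=\Re\zeta$, and $\alpha=\pi/8-\Im\zeta\in[\pi/16,3\pi/16]$. Then
\[
4sw=\cosh v\sin\alpha+\jmath\sinh v\cos\alpha .
\]
Hence $\Re w>0$, $|\sinh v|\le4s|w|\le\cosh v$, and $4s|w'|\le\cosh v$. If $|v|\le1$, then $s|w|\le0.4$ and $\lambda_i|w|\le0.6$, so \eqref{eq:H} gives $|H(w)|\le1$. If $|v|\ge1$, then $\tan|\arg w|=\tanh|v|\cot\alpha\in[1.1,5.1]$, so Lemma~\ref{le:ray} applies with $b_\theta\ge c$. Therefore $\Phi_\nu$ is analytic in the strip, and
\begin{equation}\label{eq:Phi}
|\Phi_\nu(\zeta)|\le\frac Cs\exp(-ce^{|v|}).
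\end{equation}

We use the following standard bound \cite[Theorem~5.1]{TW}. Suppose a function is analytic in $|\Im\zeta|<b$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $M$ on each horizontal line. Then the infinite trapezoidal sum with step $h$ differs from its integral by at most $2M/(e^{2\pi b/h}-1)$.

Here $M\le C/s$ and $2\pi b/h=\pi^2n/(8\log n)$. By \eqref{eq:Phi}, the terms with $|k|>n$ contribute at most $Ce^{-cn}/s$. The total error is at most $Ce^{-n/\log n}/s$. Dividing by the lower bound $c/s$ proves (ii).
\end{proof}

\subsection{Recurrence formulas}\label{sec:rec}

The function $U_\ell$ is even and $D_\ell$ is odd, so let $y>0$. Put $X_\ell(y)=\int_0^\infty e^{\jmath ty}(1+t)^{-\ell}\dd t$. A shift of the variable and an integration by parts give, respectively,
\[
X_1(y)=e^{-\jmath y}\Big[-\operatorname{Ci}(y)+\jmath\Big(\frac\pi2-\operatorname{Si}(y)\Big)\Big],\qquad
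\ell X_{\ell+1}(y)=1+\jmath yX_\ell(y).
\]
Set $D_0=1/2$. Since $t^{-1}(1+t)^{-\ell}=t^{-1}(1+t)^{1-\ell}-(1+t)^{-\ell}$,
\[
U_\ell=\frac1\pi\Re X_\ell,\qquad D_\ell=D_{\ell-1}-\frac1\pi\Im X_\ell .
\]
Once the coefficients are known, evaluating \eqref{eq:linnik} with length $N$ thus takes one value of $X_1$ per scale and $O(N)$ arithmetic operations.

The coefficients do not depend on $x$. Logarithmic differentiation of \eqref{eq:delta} in $z$, as in \cite{Mosch,HM}, gives
\[
\delta_0=1,\qquad \delta_k=\frac1{2k}\sum_{j=1}^k\Big(\sum_iu_i^j\Big)\delta_{k-j}.
\]
The numbers $e_k$ in the proof of Theorem~\ref{th:free} satisfy the same recurrence with $-\omega_i$, $i>p$, in place of $u_i$. With $v_a=(1+at)^{-1}$ we have
\[
u_i=1-v_{a_i}^2-\frac{\varrho_i^2}{a_i^2}(1-v_{a_i})^2,\qquad v_av_b=\frac{av_a-bv_b}{a-b}\quad(a\ne b).
\]
Also, $\chi P_n$ is a polynomial in $v_{1/(2T)}$. Repeated use of the last identity produces all the partial fraction coefficients without any integration.

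\section{Numerical Examples}\label{sec:ex}

We first justify the lower bound on the length of the CDF series of \cite{HM}, for $2\le r<\infty$. In its single-index form, that series is a mixture. The $k$-th weight is $\mathrm P(N_1+\dots+N_{r-1}=k)$, where the $N_i$ are independent and
\[
\mathrm P(N_i=k)=\frac{\varrho_r}{\varrho_i}\binom{2k}k4^{-k}\Big(1-\frac{\varrho_r^2}{\varrho_i^2}\Big)^k .
\]
The weight retained by the terms $k\le n$ is at most
\[
\mathrm P(N_1\le n)\le\frac1\kappa\sum_{k=0}^n\binom{2k}k4^{-k}=\frac{2n+1}\kappa\binom{2n}n4^{-n}\le\frac{\sqrt{2n+1}}\kappa .
\]
As $x\to\infty$, the CDF error tends to half the omitted weight. Uniform error $1/4$ therefore requires $n+1\ge\kappa^2/8$.

For $r=2$ and $\kappa=10^6$, this means more than $10^{11}$ terms. Theorem~\ref{th:series} with $n=78$ guarantees $\Delta_f,\Delta_F<10^{-10}$ with at most $314$ terms.

The largest example with distinct correlations in \cite[Sec.~V]{HM} has $r=15$ and $\varrho_i^2=1/(1+\pi(i-\frac12)^2)$. The truncation index reported there is $2071$, for a CDF error bound of $10^{-2}$. Here $\kappa^2<371$, so $d\le9$. Theorem~\ref{th:series} with $n=109$ guarantees $\Delta_f,\Delta_F<10^{-10}$ with at most $1977$ terms.

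Our figures are evaluations of \eqref{eq:err}, and all counts in this paper refer to exact arithmetic. The Linnik coefficients can be large and of either sign, so an implementation may need extended precision.

\section{Summary of Contributions}\label{sec:sum}

For finite rank, the PDF and CDF of the Gaussian information density have Linnik series whose geometric error bound does not depend on the values of the canonical correlations. For any rank, $O(\log^{3/2}(1/\eps))$ terms give uniform error $\eps$ in the CDF and the standardized PDF. Within the classes $\mathcal G_N$, the worst-case dependence on accuracy, rank, and spread is determined up to absolute constants. Expansions with an even rational factor, including the Bessel series, cannot attain it. Relative accuracy is available with term counts that depend on $\eps$ alone.

The constants in Theorems~\ref{th:free}--\ref{th:rel} have not been optimized. The lower bounds concern $\mathcal G_N$ only, and do not cover quadrature rules chosen separately for each $x$.

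\end{document}
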